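# Auditing Decision Trees with Maximum Anchors: A Golden-Ratio Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree with $V$ nodes can be audited for feature sensitivity with $O(V)$ decision paths, whereas labels alone need order $1/\epsilon$ queries. We ask what happens if each path is replaced by an apparently better explanation: a perfectly precise anchor of maximum coverage. Auditing then becomes exponentially harder. For uniform binary features and $\log(1/\epsilon)\ll V\le\epsilon^{-1/10}$, the query complexity is $V\epsilon^{-\log_2\varphi+o(1)}$, where $\varphi$ is the golden ratio and $\log_2\varphi\approx0.694$. A polynomial saving over random testing survives exactly up to trees of size $\epsilon^{-1/2}$. For real features the saving nearly vanishes, even for trees of polylogarithmic size.

## 1 Introduction

An auditor who cannot inspect a model must work from the owner's answers to queries. Yadav, Moshkovitz and Chaudhuri [1] formalized how explanations attached to these answers can shorten an audit. For linear classifiers, they showed that an anchor (a region around the query on which the prediction is constant) can be chosen so badly that it adds nothing to the label. For decision trees, they showed that $O(V)$ decision paths suffice.

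The obvious remedy for bad anchors is to demand the best one. Anchors were introduced with the objective of maximizing coverage subject to precision [2]. Decision paths have also been criticized for containing redundant conditions, and shorter sufficient reasons have been recommended in their place [3, 4]. Since the leaf reached by a query is itself an anchor, a maximum anchor always covers at least as much as the path does. Is it at least as useful to an auditor?

It is not. Leaves partition the instance space, while maximum anchors can overlap so heavily that each new one adds almost nothing. Their size nevertheless limits how often this can happen. We determine the balance between these two effects.

Our contributions are the following.

- We give an auditor for binary features that uses $O(V\epsilon^{-\log_2\varphi})$ maximum anchors, in any dimension. To our knowledge, the best earlier bound that is polynomial in $V$ was the $O(1/\epsilon)$ of random testing.
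- We prove a lower bound for all adaptive randomized auditors that matches in both $V$ and $\epsilon$, up to a factor $\epsilon^{o(1)}$. In particular, an exact audit needs $2^{\Omega(V)}$ maximum anchors.
- We show that the polynomial advantage over random testing ends at $V=\epsilon^{-1/2}$.
- For real features and small trees, we show that the exponent of $1/\epsilon$ is $1-\Theta(1/\log V)$.

## 2 Preliminaries

Logarithms are to base 2, $H$ is the binary entropy function, and $\varphi=(1+\sqrt5)/2$. We write $L=\log(1/\epsilon)$.

An instance is a pair $(x,z)$, where $z\in\{0,1\}$ is the feature of interest. The other features are either *binary*, $x\in\{0,1\}^d$, or *real*, $x\in(0,1]^d$. Let $\mu$ be the uniform distribution. A data scientist (DS) holds a decision tree $h$ with labels $\pm1$ and at most $V$ nodes. Each internal node compares one feature with a threshold. Following [1], the sensitivity score is
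$$s(h)=\Pr_x\,[h(x,0)\ne h(x,1)].$$

A *box* is a product of *sides*, which are nonempty subsets of $\{0,1\}$ for binary features and intervals $(a,b]$ for real ones. A binary box $A$ is a subcube, and $|A|$ denotes the number of features it fixes.

**Definition 1 (Maximum anchor).** An *anchor* of $h$ at $p$ is a box containing $p$ on which $h$ is constant. It is *maximum at $p$* if no anchor at $p$ has larger measure.

For binary features, maximum anchors are exactly the minimum-size sufficient reasons. For real features, the thresholds of the tree cut each axis into *cells*. Enlarging each side of an anchor to the cells it meets gives another anchor. Hence the sides of a maximum anchor are unions of cells, and our proofs may treat every feature as finite-valued.

The DS answers each query with its label and one maximum anchor. Our upper bounds allow arbitrary tie-breaking. Our lower bounds hold when ties are broken by any fixed public order on boxes.

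**Definition 2 (Auditor [1]).** An $(\epsilon,\delta)$-auditor answers `No` with probability 1 if $s(h)=0$, and answers `Yes` with probability at least $1-\delta$ if $s(h)>\epsilon$.

Let $T_{\rm bin}(V,\epsilon)$ and $T_{\rm real}(V,\epsilon)$ be the smallest query budgets for which an $(\epsilon,1/2)$-auditor exists in every dimension. Any other $\delta>0$ is reached by $\lceil\log(1/\delta)\rceil$ repetitions.

## 3 Auditing Feature Sensitivity with Maximum Anchors

Our auditor, `AlgAnc`, is random testing with a memory. It draws $n=\lceil2/\epsilon\rceil$ random pairs that differ only in $z$, and looks for a pair with different labels. It queries a point only if no anchor from an earlier round covers it. This applies the anchor augmentation idea of [1] to their random testing baseline. The algorithm is stated in Appendix A.1.

### 3.1 Binary Features

**Theorem 1.** *For all $V$ and $\epsilon\in(0,1)$, `AlgAnc` achieves*
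$$T_{\rm bin}(V,\epsilon)\le16\,V\lceil2/\epsilon\rceil^{\log\varphi}.$$

The proof is in Appendix A.3. One might expect carefully designed queries to do much better than random ones. They do not.

**Theorem 2.** *For every $\eta>0$ there is a constant $C$ such that, for all sufficiently small $\epsilon$ and all $V$ with $C\log(1/\epsilon)\le V\le\epsilon^{-1/10}$,*
$$T_{\rm bin}(V,\epsilon)\ge V\epsilon^{-\log\varphi+\eta}.$$

Taking $\eta=0.1$ and $\epsilon=2^{-V/C}$ shows that deciding whether $s(h)=0$ requires $2^{\Omega(V)}$ maximum anchors. With decision paths, $(V+1)/2$ queries suffice, because every query outside the known leaves reveals a new leaf.

To see where the constant comes from, consider a leaf of depth $k$ and $L-k$ further features. A dependence on $z$ with score about $\epsilon$ can hide at any one assignment to those features. If the assignment has $k$ ones, an anchor that lists these ones is no longer than the path, and it covers no other such assignment. This gives $\binom{L-k}{k}$ hiding places, and the best $k$ gives $\varphi^{L-o(L)}$. The main task is to build a small tree in which *no* query has a more informative maximum anchor. We do this in Appendix A.5.

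For larger trees the advantage over labels eventually disappears, and we can locate that point.

**Theorem 3.** *For every $\beta<1/2$ there is $\eta>0$ with $T_{\rm bin}(\epsilon^{-\beta},\epsilon)=O(\epsilon^{-1+\eta})$. In contrast, $T_{\rm bin}(\epsilon^{-1/2},\epsilon)=\epsilon^{-1+o(1)}$.*

The two halves are proved in Appendices A.3 and A.5.

### 3.2 Real Features

With real features, an anchor can exclude many rare events while losing little coverage. This creates far more hiding places.

**Theorem 4.** *For $V\ge2$, `AlgAnc` achieves $T_{\rm real}(V,\epsilon)=O\big(V\epsilon^{-1+1/(12\log V)}\big)$. Moreover, for sufficiently small $\epsilon$ and $L^7\le V\le2^{L^{1/3}}$,*
$$T_{\rm real}(V,\epsilon)=\epsilon^{-1+\Theta(1/\log V)}.$$

By monotonicity, $T_{\rm real}(V,\epsilon)=\epsilon^{-1+o(1)}$ for every $V\ge L^7$. The proof is in Appendices A.3 and A.6.

**Table 1: Worst-case query complexity of auditing a decision tree.**

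| Explanation | Tree size | Queries |
|---|---|---|
| None [1] | any | $O(1/\epsilon)$ |
| Decision path [1] | any | $O(V)$ |
| Maximum anchor, binary | $L\ll V\le\epsilon^{-1/10}$ | $V\epsilon^{-\log\varphi+o(1)}$ |
| Maximum anchor, binary | $V\ge\epsilon^{-1/2}$ | $\epsilon^{-1+o(1)}$ |
| Maximum anchor, real | $L^7\le V\le2^{L^{1/3}}$ | $\epsilon^{-1+\Theta(1/\log V)}$ |

## 4 Upper Bounds through Connections with Decision Lists

The anchors received by an auditor form a decision list. Our upper bounds control how much new territory successive rules of this list can cover. Call sets $B_1,B_2,\dots$ *private* for $A_1,A_2,\dots$ if $B_t\subseteq A_t\setminus\bigcup_{s<t}A_s$ for all $t$.

**Definition 3.** Let $0<c\le1$. A union $W$ of leaves is *$(c,M)$-bounded* if $\sum_t\mu(B_t)^c\le M$ whenever the sets $B_t\subseteq W$ are private for a sequence of anchors, each of which is maximum at some point of $W$.

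**Lemma 1.** *If $W$ is $(c,M)$-bounded, then $n$ rounds of `AlgAnc` make at most $4Mn^c$ queries in $W$ in expectation.*

We verify boundedness one feature at a time.

**Lemma 2.** *Let $\mu=\prod\mu_i$ be a probability measure on a finite set $\prod\Omega_i$, and let $0<c\le1$. Suppose that $\nu_i$ is a measure of total mass $\|\nu_i\|$ on the nonempty subsets of $\Omega_i$, that $\psi_i\ge0$, and that*
$$\nu_i\{I:I\subseteq A,\ I\cap S\ne\emptyset\}\ge\psi_i(A)\,\mu_i(S)^c\qquad\text{for all }S\subseteq A\subseteq\Omega_i.\tag{1}$$
*For a product set $A$, let $\psi(A)$ be the product of the $\psi_i$ over its sides. If the sets $B_t$ are private for product sets $A_t$, then*
$$\sum_t\psi(A_t)\,\mu(B_t)^c\le\prod_i\|\nu_i\|.$$

For a uniform bit, give each singleton the mass $1-2^{-c}$ and give $\{0,1\}$ the mass $2^{1-c}-1$. The total mass is 1. Then (1) holds with equality if $\psi_i$ is $2^c-1$ on singletons and 1 on $\{0,1\}$. So subcubes satisfy
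$$\sum_t(2^c-1)^{|A_t|}\,\mu(B_t)^c\le1.\tag{2}$$
When (2) is applied inside a leaf, the depth of the leaf cancels precisely when $2^c(2^c-1)=1$, that is, when $2^c=\varphi$. The two lemmas are proved in Appendix A.2.

## 5 Discussion

**Choosing the explanation.** Suppose the DS must return an anchor that contains the query's leaf, for instance by deleting redundant conditions from the path. Every uncovered query then covers a new leaf, so $(V+1)/2$ queries still suffice. The exponential loss arises from letting an explanation use conditions that are not on the path. At the other end, our upper bounds use only that the anchor has at least the measure of the leaf. They do not require the DS to optimize exactly.

**Adding counterfactuals.** Theorem 2 remains true if the DS also returns a nearest counterfactual of its choice. Multiply the hard classifiers by $(-1)^t$, where $t$ is a new bit. This takes at most $2V+1$ nodes. Every anchor fixes $t$ and is otherwise unchanged, and flipping $t$ always gives a nearest counterfactual.

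## 6 Related Work

**Auditing with guarantees.** We use the framework of [1], which studies anchors for linear classifiers and paths for trees. Yan and Zhang [5] audit demographic parity with label queries. Bhattacharjee and von Luxburg [6] bound the cost of checking whether explanations are correct. In our setting every explanation is correct and optimal.

**Computing and learning from explanations.** Finding a minimum sufficient reason for a tree is NP-hard [7], and Blanc et al. [8] study the number of label queries needed to find a short certificate. We instead give such explanations to the auditor for free. Counterfactuals have been used to extract trees [9] and linear models [10]. Black et al. [11] label a pool of points with few queries when each leaf has its own class. Their labels identify the leaf, which our anchors do not. Skipping points whose labels are already implied goes back to [12].

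**Decision lists and subcubes.** The disjoint-events argument in Lemma 2 is in the tradition of Bollobás's set-pairs inequality [13], which Ellis [14] applied to irredundant subcubes. The closest earlier work is the analysis of useful rules under random restrictions by Lovett, Wu and Zhang [15], sharpened by Rossman [16]. The binary case (2) can also be derived from inequality (5) of [16] together with a face-isoperimetric estimate of the kind in [17], so we do not count it as a separate contribution. Weight-$k$ strings are a standard extremal example in [14, 15]. Our lower bounds make them arise from the maximum anchors of a small tree, whatever point is queried.

## 7 Conclusions and Future Work

Optimizing each explanation separately can make an audit exponentially more expensive. For small trees on binary features, maximum anchors reduce the exponent of $1/\epsilon$ from 1 to $\log\varphi$ and no further. For real features they give no fixed polynomial saving.

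We have not determined the binary exponent for $V=\epsilon^{-\beta}$ with $1/10<\beta<1/2$, or the constant in Theorem 4. Dependent features and anchors of imperfect precision also remain open.

## References

[1] C. Yadav, M. Moshkovitz, K. Chaudhuri. XAudit: A theoretical look at auditing with explanations. arXiv:2206.04740.

[2] M. T. Ribeiro, S. Singh, C. Guestrin. Anchors: High-precision model-agnostic explanations. AAAI, 2018.

[3] Y. Izza, A. Ignatiev, J. Marques-Silva. On tackling explanation redundancy in decision trees. JAIR, 2022.

[4] G. Audemard et al. On the explanatory power of Boolean decision trees. Data & Knowledge Engineering, 2022.

[5] T. Yan, C. Zhang. Active fairness auditing. ICML, 2022.

[6] R. Bhattacharjee, U. von Luxburg. Auditing local explanations is hard. arXiv:2407.13281.

[7] P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS, 2020.

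[8] G. Blanc, C. Koch, J. Lange, L.-Y. Tan. The query complexity of certification. STOC, 2022.

[9] A. Khouna, J. Ferry, T. Vidal. From counterfactuals to trees: Competitive analysis of model extraction attacks. 2025.

[10] D. Otto, J. Kurtz, D. den Hertog, I. Birbil. Linear model extraction via factual and counterfactual queries. arXiv:2602.09748.

[11] H. Black, A. Mazumdar, B. Saha, G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495.

[12] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. Machine Learning, 1994.

[13] B. Bollobás. On generalized graphs. Acta Math. Acad. Sci. Hungar., 1965.

[14] D. Ellis. Irredundant families of subcubes. arXiv:1003.2960.

[15] S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. arXiv:1909.10658.

[16] B. Rossman. Shrinkage of decision lists and DNF formulas. arXiv:2012.05132.

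[17] B. Bollobás, I. Leader. Exact face-isoperimetric inequalities. European J. Combin., 1990.

## A Appendix

### A.1 The Auditor

**Algorithm 1 (`AlgAnc`).** The inputs are $\epsilon$ and a query budget. For $t=1,\dots,n=\lceil2/\epsilon\rceil$:

1. Let $U_t$ be the set of points outside all anchors received in earlier rounds.
2. Draw $p_t\sim\mu$, and let $p_t'$ be $p_t$ with $z$ flipped.
3. Query each of $p_t,p_t'$ that lies in $U_t$. If this would exceed the budget, return `No`.
4. Both labels are now known. If they differ, return `Yes`.

After the last round, return `No`.

The algorithm never errs when $s(h)=0$. Suppose that running all $n$ rounds without a budget takes at most $E$ queries in expectation. If $s(h)>\epsilon$, then by Markov's inequality the algorithm with budget $4E$ fails with probability at most $e^{-2}+1/4<1/2$. It therefore suffices to bound $E$.

### A.2 Proofs of the General Lemmas

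*Proof of Lemma 1.* We show that the points $p_t$ cause at most $2Mn^c$ queries in $W$ in expectation. The same argument applies to the points $p_t'$.

Call $p\in W\cap U_t$ *light* in round $t$ if some maximum anchor $A$ at $p$ has $\mu(A\cap W\cap U_t)\le1/n$. Let $\Lambda$ be the set of light points. List all these witnessing anchors as $A_1,A_2,\dots$, and put $B_i=(\Lambda\cap A_i)\setminus\bigcup_{l<i}A_l$. The sets $B_i$ are private, partition $\Lambda$, and have measure at most $1/n$. Therefore
$$\mu(\Lambda)\le n^{c-1}\sum_i\mu(B_i)^c\le Mn^{c-1}.$$
Since $p_t$ is independent of $U_t$, the expected number of rounds in which $p_t$ is light is at most $Mn^c$.

In each other round with $p_t\in W\cap U_t$, the returned anchor $A$ satisfies $\mu(A\cap W\cap U_t)>1/n$. These sets are private for the anchors of those rounds. Hence there are at most $Mn^c$ such rounds. ∎

*Proof of Lemma 2.* Regard $\nu=\prod\nu_i$ as a measure on product sets $I$. The events $\{I\subseteq A_t,\ I\cap B_t\ne\emptyset\}$ are pairwise disjoint, because $B_t$ misses $A_s$ for $s<t$. It is thus enough to prove that, for every product set $A$ and every $B\subseteq A$,
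$$\nu\{I\subseteq A,\ I\cap B\ne\emptyset\}\ge\psi(A)\,\mu(B)^c.\tag{3}$$

We use induction on the number $d$ of coordinates. The case $d=1$ is (1). Write $A=A'\times A''$, where $A''$ is the last side. For $v\in\Omega_d$, let $f(v)$ be the measure of the slice of $B$ at $v$. For $\lambda\ge0$, put $S_\lambda=\{v:f(v)^c>\lambda\}\subseteq A''$.

Fix the last side $J\subseteq A''$ of $I$, and apply the induction hypothesis to the largest slice indexed by $J$. Summing over $J$ shows that the left side of (3) is at least
$$\psi(A')\sum_{J\subseteq A''}\nu_d(J)\max_{v\in J}f(v)^c=\psi(A')\int_0^\infty\nu_d\{J\subseteq A'',\ J\cap S_\lambda\ne\emptyset\}\,d\lambda.$$
By (1), this is at least $\psi(A)\int_0^\infty\mu_d(S_\lambda)^c\,d\lambda$. Minkowski's inequality in $L^{1/c}(\mu_d)$ gives
$$\int_0^\infty\mu_d(S_\lambda)^c\,d\lambda=\int_0^\infty\|\mathbf 1_{S_\lambda}\|_{1/c}\,d\lambda\ge\|f^c\|_{1/c}=\mu(B)^c.\qquad∎$$

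### A.3 Upper Bounds

*Proof of Theorem 1.* Let $c=\log\varphi$, and let $W$ be a leaf that fixes $k$ features. An anchor $A$ that is maximum at a point of $W$ has $|A|\le k$. So $A\cap W$ is a subcube of the cube $W$ that fixes at most $k$ of its free features. A set $B\subseteq W$ has relative measure $2^k\mu(B)$. Applying (2) inside $W$ gives
$$1\ge\sum_t(2^c-1)^k\big(2^k\mu(B_t)\big)^c=\sum_t\mu(B_t)^c.$$
Every leaf is therefore $(c,1)$-bounded, and Lemma 1 gives $E\le4Vn^c$. ∎

*Proof of the upper bound in Theorem 3.* Choose a positive $\theta$ with $\beta<\theta<1/2$, and define $c$ by $2^{-c}=1-\theta$. Let $W$ be the union of the leaves of measure at least $n^{-\theta}$. Maximum anchors at points of $W$ fix at most $\theta\log n$ features.

By (2), $W$ is $(c,M)$-bounded with $M=((1-\theta)/\theta)^{\theta\log n}$, and $Mn^c=n^{H(\theta)}$. The complement of $W$ has measure at most $Vn^{-\theta}$. Thus
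$$E\le4n^{H(\theta)}+2Vn^{1-\theta}.$$
Both $H(\theta)$ and $\beta+1-\theta$ are less than 1. ∎

*Proof of the upper bound in Theorem 4.* Let $c=1-1/(4\log V)$, and let $\Omega_i$ be the set of cells of feature $i$. Call a cell *small* if its measure is below $V^{-2}$. There are at most $V$ small cells over all features, and each satisfies $\mu_i(v)^c\le\sqrt2\,V^{-2}$.

Let $\nu_i$ be the law of $\{\xi,\xi'\}$ for independent $\xi,\xi'\sim\mu_i$, with additional mass $\mu_i(v)^c$ on $\{v\}$ for each small cell $v$. Then $\prod\|\nu_i\|\le e^{\sqrt2/V}<3$.

We check (1) with $\psi_i(A)=\mu_i(A)^2$. If $\mu_i(S)<V^{-2}$, then all cells of $S$ are small, and the additional masses give $\sum_{v\in S}\mu_i(v)^c\ge\mu_i(S)^c$. Otherwise let $\sigma=\mu_i(S)/\mu_i(A)\in[V^{-2},1]$. The random pair contributes $\mu_i(A)^2\sigma(2-\sigma)$. The function $\log(2-\sigma)+(1-c)\log\sigma$ is concave, vanishes at 1, and is at least $\log(7/4)-1/2>0$ at $V^{-2}$. Hence $\sigma(2-\sigma)\ge\sigma^c\ge\mu_i(S)^c$, as required.

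By Lemma 2, the union of the leaves of measure at least $\tau$ is $(c,3/\tau^2)$-bounded. With $\tau=n^{-(1-c)/3}$ we obtain
$$E\le12n^c/\tau^2+2nV\tau\le14\,Vn^{1-1/(12\log V)}.$$
When $24\le\log V\le L^{1/3}$, we have $V\le\epsilon^{-1/(24\log V)}$, so the factor $V$ is absorbed into the exponent. ∎

### A.4 A Template for Lower Bounds

Let $h_0$ ignore $z$. Designate some other features as *pattern features*, and call the list of their cells the *pattern* of a point. Let $\Pi\subseteq h_0^{-1}(+1)$ be a union of products of cells that does not depend on $z$, and let $\mathcal A$ be a set of patterns.

For $a\in\mathcal A$, let $R_a$ be the set of points of $\Pi$ with pattern $a$. Define $h_a$ by changing $h_0$ to $-1$ on $R_a\cap\{z=1\}$. Then $s(h_a)=\mu(R_a)$.

**Lemma 3.** *Suppose that $\mu(R_a)>\epsilon$ for all $a\in\mathcal A$, and that:*

- *(H1) no maximum anchor of $h_0$ meets two of the sets $R_a$;*
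- *(H2) changing one pattern feature at a point of any $R_a$ leaves $h_0$ equal to $+1$.*

*Then an $(\epsilon,1/2)$-auditor for any class containing $h_0$ and all the $h_a$ needs at least $|\mathcal A|/4$ queries.*

*Proof.* A query $p$ *exposes* $a$ if $p$ has pattern $a$, or if the anchor returned at $p$ under $h_0$ meets $R_a$. By (H1), each query exposes at most two patterns. We claim that if $p$ does not expose $a$, then $h_0$ and $h_a$ give the same answer at $p$. The labels clearly agree.

If the label is $+1$, every anchor of $h_a$ at $p$ is an anchor of $h_0$. The anchor chosen for $h_0$ is still valid for $h_a$, so it is still the first maximum one.

If the label is $-1$, every anchor of $h_0$ at $p$ remains valid, and any new anchor must meet $R_a\cap\{z=1\}$. By (H2), a box that is negative under $h_a$ and meets this set must fix the whole pattern to $a$. It cannot contain $p$, which proves the claim.

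Now fix the auditor's randomness and run it on $h_0$ with budget $T$. Almost surely it answers `No`, and it then also answers `No` on every unexposed $h_a$. For uniformly random $a$, its probability of answering `Yes` on $h_a$ is thus at most $2T/|\mathcal A|$. This must be at least $1/2$. ∎

### A.5 Lower Bounds for Binary Features

**One block.** Choose integers $r\ge\kappa\ge1$ and $j\ge1$, and set
$$m=r^2,\qquad k=r\kappa,\qquad g=k+r+1-j,\qquad b=j+m+r+1.$$
We require $0\le g\le m$. A block has $b$ bits: an *address* $\alpha\in\{0,1\}^j$, an $r\times r$ binary *pattern* $x$, and a *guard* $w\in\{0,1\}^{r+1}$.

A pattern is *full* if every row has at least $\kappa$ ones, and *exact* if every row has exactly $\kappa$ ones. For each address $\alpha$ of even parity, choose a set $Y_\alpha$ of $g$ pattern positions. Define
$$Q=\{(\alpha,x):\alpha\text{ is even and }x\text{ vanishes on }Y_\alpha\},$$
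$$G=\{x\text{ is full and }w=\mathbf1\}\ \cup\ \{x\text{ is not full and }(\alpha,x)\in Q\},$$
$$P=\{(\alpha,x)\in Q\text{ and }w=\mathbf1\}\subseteq G.$$

**Lemma 4.** *Suppose a subcube $D\subseteq G$ contains points with two different exact patterns. Then every $p\in D$ lies in a subcube of $G$ of larger measure than $D$.*

*Proof.* Since $D$ contains a full pattern, it fixes $w=\mathbf1$. It also contains a point $q$ whose pattern is the coordinatewise minimum of the two exact patterns. Some row $i$ of $q$ has fewer than $\kappa$ ones, so the address $\alpha$ and the pattern of $q$ lie in $Q$.

Flipping an address bit of $q$, or a bit of $Y_\alpha$ outside row $i$, leaves $Q$ while row $i$ stays deficient. Each such flip therefore leaves $G$. It follows that
$$|D|\ge(r+1)+j+(g-r)=(r+1)+k+1.$$

If $p$ is full, fix only the guard and $\kappa$ of its ones in each row. This subcube lies in $G$ and fixes $(r+1)+k$ bits.

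If $p$ is not full, modify $D$ by fixing an entire deficient row of $p$ and freeing the guard. No point of the resulting subcube is full, and each has its address and pattern in $Q$. So it lies in $G$. We fixed at most $r$ new bits and freed $r+1$. ∎

Call an exact pattern *admissible* if it vanishes on some $Y_\alpha$. Let $K$ be the number of admissible patterns.

**Lemma 5.** *The sets $Y_\alpha$ can be chosen so that*
$$K\ge\frac1{2(r+1)^r}\min\left\{\binom mk,\ 2^{j-1}\binom{m-g}k\right\}.$$

*Proof.* The number of exact patterns is
$$\binom r\kappa^r\ge\frac{2^{mH(k/m)}}{(r+1)^r}\ge\frac{\binom mk}{(r+1)^r}.$$
Choose the $2^{j-1}$ sets independently and uniformly. A given exact pattern vanishes on a given set with probability $\pi=\binom{m-g}k/\binom mk$. It is therefore admissible with probability $1-(1-\pi)^{2^{j-1}}\ge\frac12\min\{1,2^{j-1}\pi\}$. Take expectations. ∎

**The tree.** Use $N$ blocks. The classifier $h_0$ finds the first block outside $P$, and outputs $+1$ if that block lies in $G$ and $-1$ otherwise. If all blocks lie in $P$, it outputs $+1$. Let $\Pi=P^N$, with $z$ free, and let $\mathcal A$ consist of the $K^N$ tuples of admissible patterns.

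**Lemma 6.** *Conditions (H1) and (H2) hold, and $\mu(R_a)\ge2^{-bN}$. The classifiers $h_0$ and $h_a$ have trees with at most $C_bN2^{(j-1)N}$ nodes, where $C_b$ depends only on $b$.*

*Proof.* For (H1), suppose that an anchor $\prod_iD_i$ is maximum at $p$ and meets both $R_a$ and $R_{a'}$, where $a\ne a'$. (Being maximum, it leaves $z$ free.) Every $D_i$ meets $P$. By placing all other blocks in $P$, we see that $D_i\subseteq G$. Conversely, $h_0=+1$ on all of $G^N$. In a block where $a$ and $a'$ differ, Lemma 4 replaces $D_i$ by a larger subcube of $G$ containing that block of $p$. This contradicts maximality.

For (H2), flip one pattern bit at a point of $R_a$, in a block with address $\alpha$. If the bit is outside $Y_\alpha$, the block stays in $P$. Otherwise the bit changes from 0 to 1, so the pattern stays full and the block stays in $G$. In both cases $h_0=+1$.

Admissibility makes $R_a$ nonempty, so $\mu(R_a)\ge2^{-bN}$.

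To process one block, read its address and, if it is even, check $Y_\alpha$ and the guard. At the first failure, read the rest of the block and output a label. This subtree has at most $2^{b+1}$ nodes, and exactly $2^{j-1}$ of its leaves continue to the next block. The whole tree uses at most $N2^{(j-1)N}$ such subtrees. For $h_a$, append a test of size $O(bN)$ at each of the $2^{(j-1)N}$ final leaves. ∎

*Proof of Theorem 2.* Let $c=\log\varphi$ and $\gamma=1/(1+\varphi^2)\approx0.2764$. Since $\varphi^{-1}+\varphi^{-2}=1$, we have $H(\varphi^{-2})=(1+\varphi^{-2})c$, and hence
$$(1-\gamma)\,H\!\left(\frac\gamma{1-\gamma}\right)=c.\tag{4}$$

Fix $\beta\in[0,1/10]$. For large $r$, put $b_0=m/(1-\beta)$, $j=1+\lfloor\beta b_0\rfloor$ and $\kappa=\lfloor\gamma b_0/r\rfloor$. Then $0\le g\le m$ and $j-1\le\beta b$. Up to errors of $O(r)$, we have $m=(1-\beta)b$, $k=\gamma b$ and $m-g=(1-\gamma)b$. As $r\to\infty$, Lemma 5 and (4) give
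$$\frac{\log K}b\ge\min\left\{(1-\beta)\,H\!\left(\frac\gamma{1-\beta}\right),\ \beta+c\right\}-o(1).$$
The first term decreases with $\beta$. At $\beta=1/10$ it exceeds $0.9\,H(0.307)>0.8>0.1+c$. So the minimum is $\beta+c$, and we may fix $r$ such that $\log K\ge(\beta+c-\eta)b$.

Let $N$ be the largest integer with $bN<L$. By Lemmas 3 and 6, there is a constant $C\ge1$ such that, for small $\epsilon$,
$$T_{\rm bin}(CL\epsilon^{-\beta},\epsilon)\ge K^N/4\ge\epsilon^{-(\beta+c-\eta)}/C.\tag{5}$$

Choose one $C$ that works for all of the finitely many multiples $\beta$ of $\eta$ in $[0,1/10]$. Given $V\in[CL,\epsilon^{-1/10}]$, take the largest such $\beta$ with $CL\epsilon^{-\beta}\le V$. Then $V\le CL\epsilon^{-\beta-\eta}$, and for small $\epsilon$, (5) gives
$$T_{\rm bin}(V,\epsilon)\ge\frac{V\epsilon^{-c+2\eta}}{C^2L}\ge V\epsilon^{-c+3\eta}.$$
Replacing $\eta$ by $\eta/3$ finishes the proof. ∎

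*Proof of the lower bound in Theorem 3.* Take $r$ even, $\kappa=r/2$ and $j=m/2+r+1$, so that $g=0$. Every exact pattern is admissible, so $K\ge2^m/(r+1)^r$. Every even address is allowed in $R_a$, so $\mu(R_a)=2^{-(m+r+2)N}$.

Put $b'=m+2r+2$, and let $N$ be the largest integer with $b'N<L$. Then $\mu(R_a)>\epsilon$. Since $j-1=b'/2-1$, the trees have at most $C_bN2^{-N}\epsilon^{-1/2}$ nodes, which is at most $\epsilon^{-1/2}$ for small $\epsilon$. Lemma 3 gives a lower bound of $\epsilon^{-(\log K)/b'}/(4K)$, and $(\log K)/b'\to1$ as $r\to\infty$. Random testing supplies the matching upper bound. ∎

### A.6 Lower Bound for Real Features

*Proof of the lower bound in Theorem 4.* Let $m\ge3$ and $N\ge2$, and set $r=\lceil\log N\rceil$ and $\omega=1/(3Nm^2)$. The pattern features form an $N\times m$ array. The remaining features are $y_1,\dots,y_N$, $u_1,\dots,u_r$, $w$ and $z$.

A pattern feature is *rare* if it is at most $1/m$. A row is *crowded* if at least two of its features are rare. The interval $J=(\frac{1-\omega}2,\frac{1+\omega}2]$ splits the range of each $u_l$ into a left cell, $J$, and a right cell. Fix a surjection $\iota:\{\text{left},\text{right}\}^r\to\{1,\dots,N\}$. The *base* is the set where all $y_i\le1/3$ and all $u_l\in J$.

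Define $h_0=+1$ exactly when all three of the following hold.

- (a) If some $y_i>1/3$, then for the least such $i$, row $i$ is not crowded.
- (b) If no $u_l$ lies in $J$, then the row that $\iota$ assigns to the cells of $u$ is crowded.
- (c) If the point lies in the base, then $w\le1/5$.

Let $\Pi$ be the part of the base with $w\le1/5$. Let $\mathcal A$ consist of the $m^N$ patterns with exactly one rare feature in each row. Condition (H2) holds because $\Pi$ does not constrain the pattern.

**Condition (H1).** Let $A$ be an anchor whose sides are unions of cells. Suppose it meets $R_a$ and $R_{a'}$, where $a$ and $a'$ differ in row $i$. Three facts follow.

- Since $A$ meets the base, (c) forces its $w$-side to be $(0,1/5]$.
- Since $A$ contains a base point with row $i$ crowded, (a) forces its $y_i$-side to be $(0,1/3]$.
- Since $A$ contains a point with no crowded row, (b) forces some $u$-side to equal $J$.

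For every $p\in A$ we now find a larger anchor at $p$.

*Case 1: $p$ is outside the base.* Choose a $y$- or $u$-coordinate that witnesses this. Shrink that side to the cell of $p$, which has length at least $1/4$, and extend the $w$-side to $(0,1]$. Conditions (a) and (b) do not involve $w$, and (c) is now vacuous. The measure grows by a factor of at least $5/4$.

*Case 2: $p$ is in the base and its row $i$ is not crowded.* Choose $m-1$ features of that row that are not rare at $p$, and shrink their sides to $(1/m,1]$. Extend the $y_i$-side to $(0,1]$. At a new point, the least index in (a) is either $i$, whose row is not crowded, or a smaller index. In the latter case, lowering $y_i$ gives a point of $A$ with the same least index and pattern. So (a) holds, and (b) and (c) are preserved. The measure grows by a factor of at least $3(1-1/m)^{m-1}>3/e>1$.

*Case 3: $p$ is in the base and its row $i$ is crowded.* Choose two features of that row that are rare at $p$, and shrink their sides to $(0,1/m]$. Choose $\sigma$ with $\iota(\sigma)=i$, and replace each $u_l$-side by the union of $J$ and the cell $\sigma_l$. Condition (b) holds because row $i$ is crowded throughout. Condition (a) does not involve $u$, and (c) holds because $w\le1/5$. The $u$-sides previously had volume at most $\omega$, and now have volume at least $2^{-r}>1/(2N)$. The measure grows by a factor of at least $1/(2N\omega m^2)=3/2$.

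Hence $A$ is not maximum at any point, which proves (H1).

**Size and score.** Crowdedness of one row is decided by a tree with $O(m^2)$ nodes, which stops at the second rare feature. A tree for $h_0$ reads the cells of $u$ (at most $3^r\le4N^2$ outcomes), checks at most one row for (b), scans $y$, checks at most one row for (a), and reads $w$. It has $O(N^3m^4)$ nodes. The set $\Pi$ is a single leaf, so $h_a$ needs only $O(Nm)$ more nodes. Also,
$$\mu(R_a)=\left(\frac{(1-1/m)^{m-1}}{3m}\right)^{N}\frac{\omega^r}5\ge(9m)^{-N}\,\frac{\omega^r}5.$$

**Parameters.** Given $L^7\le V\le2^{L^{1/3}}$, take
$$m=\lfloor V^{1/8}\rfloor,\qquad N=\left\lfloor\frac{L-\log^2V}{\log(9m)}\right\rfloor.$$
Then $N\le L\le V^{1/7}$. For small $\epsilon$, the trees have $O(V^{3/7+1/2})\le V$ nodes. Moreover $\log(5/\omega^r)<\log^2V$, so $\mu(R_a)>\epsilon$. By Lemma 3,
$$\log T_{\rm real}(V,\epsilon)\ge N\log m-2\ge L-O(L/\log V)-O(\log^2V).$$
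Since $\log^2V\le L/\log V$ in this range, $T_{\rm real}(V,\epsilon)\ge\epsilon^{-1+O(1/\log V)}$. ∎
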